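# Exact Inverse Optimization with an Approximate Solver: An Accuracy Threshold Set by the Slack Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let **P** be the problem of minimizing a linear cost over a finite set $S\subset\mathbb Q^n$ whose points have a known bound on their encoding length. Given $x^0\in S$ and a cost vector $c$, the inverse problem asks for the cost vector nearest to $c$ that makes $x^0$ optimal. Ahuja and Orlin proved that an exact polynomial algorithm for **P** yields polynomial algorithms for the inverse problem under the $L_1$ and $L_\infty$ norms. We show that a sufficiently accurate approximate solver yields the same exact conclusion.

The *slack ratio* of a facet of $\mathrm{conv}(S)$ is its largest slack over $S$ divided by its smallest positive slack. Suppose that a known integer $k$ bounds all slack ratios, and that the solver errs by at most a fraction $1/((n+3)k)$ of the range of the objective. Then both inverse problems can be solved exactly in polynomial time. For $k\ge n\ge2$, the fraction $1/(nk)$ is insufficient, whatever the number of calls. If $x^0$ is a vertex and $k$ bounds only the facets through $x^0$, the fraction $1/((n+3)k)^2$ suffices, and the exponent of $k$ cannot be lowered. The theorem of Ahuja and Orlin is the case of zero error. For integer sets with polynomially bounded coordinates whose convex hulls can be described with polynomially bounded integer coefficients, a pseudo-polynomial algorithm for **P** suffices. Our algorithms use the ellipsoid method.

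## 1. INTRODUCTION

A forward problem takes the parameters of a model and predicts a decision. An inverse problem takes an observed decision and revises the parameters until the model explains it. General exact methods for the inverse problem solve the forward problem many times, and they need exact or extremely accurate answers for trial parameters with many digits. The available forward algorithm, however, may be approximate, or efficient only on small integers. This paper determines how much error an exact inverse algorithm can tolerate.

Let $S\subset\mathbb Q^n$ be finite. We assume that each point of $S$ is an integer vector divided by a positive integer, with all these integers at most $2^\varphi$ in absolute value. The forward problem **P** is $\min\{dx:x\in S\}$. For $x^0\in S$, put
$$D=\{d: dx^0\le dx\text{ for all }x\in S\}.$$
Given a rational vector $c$ and rational weights $w\ge0$, the inverse problem is to minimize $\sum_j w_j|d_j-c_j|$ (the $L_1$ norm) or $\max_j w_j|d_j-c_j|$ (the $L_\infty$ norm) over $d\in D$.

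Write $W(d)=\max_{x\in S}dx-\min_{x\in S}dx$. An *$\varepsilon$-solver* takes any $d\in\mathbb Q^n$ and returns some $x\in S$ with
$$dx\le\min_{x'\in S}dx'+\varepsilon W(d).\tag{1.1}$$
This is the measure of error studied by Zemel [1981]. If a facet of $\mathrm{conv}(S)$ is defined by $ax\ge\beta$, its *slack ratio* is
$$\frac{\max\{ax-\beta:x\in S\}}{\min\{ax-\beta:x\in S,\ ax>\beta\}}.\tag{1.2}$$
It does not depend on the inequality chosen. Our algorithms receive $n,\varphi,x^0,c,w$ and an integer upper bound $k\ge1$ on certain slack ratios. Their only other access to $S$ is through the solver. *Polynomial time* means time polynomial in $n$, $\varphi$, $\log k$ and the encoding lengths of $c$ and $w$, with each solver call counted as one step.

Inverse combinatorial optimization goes back to Burton and Toint [1992], and is surveyed by Heuberger [2004] and by Chan, Mahmood and Zhu [2025]. The result we improve is Theorem 6 of Ahuja and Orlin [1998], which treats $\varepsilon=0$. Figure 1 lists what this and related general methods require of their oracles.

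| Reference | Requirement | Conclusion |
|---|---|---|
| Ahuja and Orlin [1998] | Exact solver for all costs | Exact inverse optimum |
| Grötschel, Lovász and Schrijver [1988] | Additive error $2^{-\mathrm{poly}(n,\varphi)}$, full dimension | Exact separation and optimization |
| Frank and Tardos [1987] | Exact solver for costs of $O(n^3)$ bits, 0-1 sets | Exact solver for all costs |
| Dadush, Végh and Zambelli [2022] | Exact separation | Exact linear programming solutions |
| Bérczi, Mendoza-Cadena and Varga [2023] | Exact solver, 0-1 sets | Exact inverse optimum under $L_\infty$ |
| Carr and Vempala [2002]; Lee, Sidford and Wong [2015] | Approximate solver | Approximate decomposition or optimization |

Figure 1. Oracle requirements of earlier methods.

Our proof uses two earlier ideas. Garber and Hazan [2016] showed that a short move inside a polytope requires only a small change in a convex combination of vertices, controlled by the smallest positive slack; see also Beck and Shtern [2017]. Property 4 below is a conic, affinely invariant form of their argument. Collecting a decomposition from a run of the ellipsoid method with an approximate solver is the technique of Carr and Vempala [2002]. We combine these ideas with an extrapolation step that makes the effect of the solver's error shrink geometrically. In other related work, Del Pia and Michini [2022] optimize over lattice polytopes through a sequence of small cost vectors, using the constraint matrix explicitly. To our knowledge, neither our reduction nor its threshold has appeared before.

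We prove the following results.

1. If all facets have slack ratio at most $k$ and $\varepsilon\le1/((n+3)k)$, then both inverse problems, and **P** itself, can be solved exactly in polynomial time. This contains the theorem of Ahuja and Orlin (Theorem 3).

2. If $x^0$ is a vertex, the facets through $x^0$ have slack ratio at most $k$, and $\varepsilon\le1/((n+3)k)^2$, then both inverse problems can be solved exactly in polynomial time (Theorem 3).

3. Suppose that $S\subset\mathbb Z^n$, each coordinate varies by at most $U$, and $\mathrm{conv}(S)$ can be described with integer coefficients of magnitude at most $T$. Given these two bounds, an exact solver for integer costs of magnitude at most $2n^5T^2U^2$ suffices. A local version also holds (Theorem 4).

4. The first result fails at $\varepsilon=1/(nk)$ for all $k\ge n\ge2$, so in this range its threshold is sharp within a factor $1+3/n$. The second fails at $\varepsilon=1/(k^2+1)$ when $n=2$ (Theorem 5).

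## 2. Applications of the Results

This section describes three consequences of Theorems 3 and 4.

### Polytopes with Small Coefficients

Let $S\subseteq\{0,1\}^n$, and suppose that $\mathrm{conv}(S)$ can be described with coefficients in $\{0,\pm1\}$. Every facet slack is then an integer between $0$ and $n$. An error of $1/(n(n+3))$ is therefore tolerable, and so is a solver that accepts only integer costs of magnitude at most $2n^5$. Matchings, spanning trees, arborescences and matroid intersections are of this kind. They already have exact algorithms. What is new is that one reduction, which is given none of their inequalities, needs only costs of $O(\log n)$ bits.

### Packing Problems with Approximation Schemes

Let $S\subseteq\{0,1\}^n$ be closed under changing ones to zeros. Suppose that nonnegative profits can be maximized within a factor $1-\varepsilon$. Given $d$, use the profits $\max\{0,-d_j\}$ and then discard the elements with $d_j>0$. The error is at most $\varepsilon|\min_S dx|$, which is at most $\varepsilon W(d)$ because $0\in S$. Thus a fully polynomial approximation scheme gives exact polynomial inverse algorithms whenever the facets through $x^0$ have polynomially bounded slack ratios.

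### Weakly NP-Hard Problems

Consider an NP-hard 0-1 problem that is solvable in pseudo-polynomial time in its costs, of either sign. Unless $\mathcal P=\mathcal{NP}$, Theorem 4 implies that its polytopes cannot be described with polynomially bounded integer coefficients, however many inequalities are used.

## 3. Formulating the Inverse Problem on a Cone

In Sections 3 to 5, we have an $\varepsilon$-solver and make one of two assumptions.

**Assumption A.** Every facet of $\mathrm{conv}(S)$ has slack ratio at most $k$, and $\varepsilon\le1/((n+3)k)$.

**Assumption B.** The point $x^0$ is a vertex of $\mathrm{conv}(S)$, every facet containing it has slack ratio at most $k$, and $\varepsilon\le1/((n+3)k)^2$.

In both cases $\varepsilon\le1/4$. If coordinate $j$ is not constant on $S$, the solver therefore gives different answers for the costs $e_j$ and $-e_j$. So we can recognize the case $S=\{x^0\}$, where $d=c$ is optimal. From now on, $|S|\ge2$.

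Define
$$N=n+1,\qquad V=\{(1,x-x^0):x\in S\},\qquad \bar d=(0,d),\qquad \Gamma=nk\tag{3.1a}$$
under Assumption A, and
$$N=n,\qquad V=\{x-x^0:x\in S\},\qquad \bar d=d,\qquad \Gamma=n^2k^2\tag{3.1b}$$
under Assumption B. Let $C=\mathrm{cone}(V)\subset\mathbb R^N$, let $E$ be its linear span, and let $m=\dim E$. The cone $C$ is pointed, and
$$D=\{d:\bar dy\ge0\text{ for all }y\in C\}.\tag{3.2}$$

The facets of $C$ correspond to all facets of $\mathrm{conv}(S)$ under Assumption A, and to those containing $x^0$ under Assumption B. Hence each facet of $C$ is defined by a linear function whose values on $V$ lie in $\{0\}\cup[1/k,1]$.

Let $F$ be a face of $C$, and put $j=m-\dim F$. Starting from $C$, repeatedly intersect the current face with a facet that contains $F$ but not the current face. Each step lowers the dimension, so $F$ is the intersection of at most $j$ facets. Adding their functions gives our first property.

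**Property 1.** *For a face $F$ of $C$ with $j=m-\dim F$, there is a linear function $\sigma$ that vanishes on $F$ and satisfies $1/k\le\sigma(v)\le j$ for all $v\in V\setminus F$.*

We also need a bound on the facets that does not involve $k$. Put $R=2^{2\varphi+1}$ and $M=N!\,R^N$. Each $v\in V$ has an integral multiple $\hat v=\delta v$ with $1\le\delta\le R$ and $\|\hat v\|_\infty\le R$.

Choose $m$ coordinates on which the projection of $E$ is one-to-one. A facet contains $m-1$ linearly independent members $v_1,\dots,v_{m-1}$ of $V$. In the chosen coordinates, $\det(\hat v_1,\dots,\hat v_{m-1},y)$ is a linear function of $y$ with integer coefficients. With the proper sign, it defines that facet. Expanding the determinant gives the following bounds.

**Property 2.** *There is a set $\mathcal A$ of integer vectors, one for each facet, such that $C=\{y\in E: ay\ge0\text{ for all }a\in\mathcal A\}$. They satisfy $\|a\|_\infty\le M$ and $0\le av\le a\hat v\le M$ for all $v\in V$.*

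A positive value $av$ is at least $1/R$. Applied to (3.1a), this shows that $k=MR$ bounds all slack ratios of any $S$. The logarithm of this bound is polynomial in $n$ and $\varphi$.

A *separation oracle* for a polyhedron either confirms that a given rational point belongs to it or returns a valid inequality, of polynomial length, that the point violates. We use the following result.

**Theorem 1** (Grötschel, Lovász and Schrijver [1988], Sections 6.4 and 6.5). *Let $Y$ be a polyhedron definable by rational inequalities, each of encoding length at most $\psi$. Given the dimension of the space, $\psi$, and a separation oracle, a deterministic algorithm can find a point of $Y$ or establish that $Y$ is empty, in time polynomial in the dimension and $\psi$. One can also minimize, in polynomial time, any rational linear function that is bounded below on a nonempty $Y$. If $Y$ is a polytope, the minimizer can be taken to be a vertex.*

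## 4. Solving the Membership Problem with an Approximate Solver

In this section we decide exactly whether a rational point $q$ belongs to $C$. We express $q$ as a combination of members of $V$, allowing negative weights, and reduce the total negative weight geometrically.

Let $K=\mathrm{conv}(V\cup\{0\})$. Then $\nu K$ consists of the nonnegative combinations of members of $V$ with total weight at most $\nu$.

### Extrapolating the Answers of the Solver

Put
$$\eta=\frac{n}{(n+1)\Gamma}.\tag{4.1}$$
Under Assumption A we have $1/\eta+2\le(n+3)k$, and under Assumption B we have $1/\eta+2\le(n+3)^2k^2$. In both cases $\varepsilon(1/\eta+2)\le1$, that is, $\varepsilon\le\eta(1-2\varepsilon)$.

Let $\pi\in\mathbb Q^N$. Up to an additive constant, $v\mapsto\pi v$ is a linear cost on $S$. Let $\rho$ be its minimum over $V$ and $W$ its range. Calling the solver on this cost and on its negative gives $u,u'\in V$ with
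$$\pi u\le\rho+\varepsilon W,\qquad \pi u'-\pi u\ge(1-2\varepsilon)W.$$
The point $g=(1+\eta)u-\eta u'$ satisfies $\pi g\le\rho+\varepsilon W-\eta(1-2\varepsilon)W\le\rho$.

**Property 3.** *Given $\pi\in\mathbb Q^N$, two calls produce $u,u'\in V$ such that $g=(1+\eta)u-\eta u'$ satisfies $\pi g\le\pi v$ for all $v\in V$.*

This lets us find a basis of $E$ inside $V$. Given a linearly independent set $X\subseteq V$, initially empty, apply Property 3 to each vector of a basis of $X^\perp$ and to its negative. If some $v\in V$ lies outside the span of $X$, one of these vectors $\pi$ has $\pi v<0$. Then $\pi g<0$, so $u$ or $u'$ lies outside the span and can be added to $X$. When no addition is possible, $X$ is a basis of $E$.

### Exchanging Negative Weight for Positive Weight

Let $X\subseteq V$ and $q\in C$, and suppose that
$$q=\sum_{v\in X}\lambda_vv-b,\qquad \lambda\ge0,\quad b\in\nu K.$$
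Consider the following program, which is used only in the analysis:
$$\text{Minimize }\sum_{v\in X}\Delta_v\tag{4.2a}$$
subject to
$$z=\sum_{v\in X}\Delta_vv-b\in C,\qquad 0\le\Delta\le\lambda.\tag{4.2b}$$
Its feasible region is compact and contains $\Delta=\lambda$. Fix an optimal $\Delta$ and the corresponding $z$. Then $q-z=\sum_v(\lambda_v-\Delta_v)v$ belongs to $\mathrm{cone}(X)$. We claim that $z\in\Gamma\nu K$. This is clear if $z=0$, so assume that $z\ne0$.

Let $F$ be the face of $C$ containing $z$ in its relative interior. Since $\dim F\ge1$, we have $m-\dim F\le n$. If $\Delta_v>0$, then $v\notin F$. Otherwise $z-tv\in F$ for small $t>0$, and $\Delta_v$ could be decreased.

Take $\sigma$ from Property 1 for this face. Since $\sigma(z)=0$,
$$\frac1k\sum_{v\in X}\Delta_v\le\sum_{v\in X}\Delta_v\sigma(v)=\sigma(b)\le n\nu.\tag{4.3}$$
Write $z=\sum\mu_vv$, where $\mu\ge0$ and $v$ ranges over the nonzero members of $V$.

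**Case 1.** Assumption A holds. Every member of $V$ has first coordinate $1$. Comparing first coordinates in (4.2b) gives $\sum\mu_v\le\sum\Delta_v\le nk\nu$.

**Case 2.** Assumption B holds. Let $\sigma_0$ be the function of Property 1 for the face $\{0\}$. Since $m\le n$ and $\sigma_0(b)\ge0$,
$$\frac1k\sum\mu_v\le\sigma_0(z)\le\sum\Delta_v\sigma_0(v)\le n\sum\Delta_v.$$
With (4.3), this gives $\sum\mu_v\le n^2k^2\nu$.

The claim holds in both cases.

**Property 4.** *Let $X\subseteq V$, $\nu\ge0$ and $q\in C$. If $q\in\mathrm{cone}(X)-\nu K$, then $q\in\mathrm{cone}(X)+\Gamma\nu K$.*

### Reducing the Negative Weight

Now let $q$ be any rational point. Suppose that we have an explicit set $X\subseteq V$ and a rational $\nu>0$ with
$$q\in\mathrm{cone}(X)-\nu K.\tag{4.4}$$
Put $\tau=\Gamma\nu$ and $G=\{(1+\eta)u-\eta u':u,u'\in V\}$. Let $Y$ be the set of vectors $\pi$ satisfying
$$\pi v\ge0\quad\text{for all }v\in X,\tag{4.5a}$$
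$$\pi q\le-1,\tag{4.5b}$$
$$\pi q\le\tau\,\pi g-1\quad\text{for all }g\in G.\tag{4.5c}$$
We can compute a bound $\psi$ on the lengths of these inequalities that is polynomial in $n,\varphi,\log k$ and the lengths of $q$ and $\nu$.

We *test* a vector $\pi$ by checking (4.5a), (4.5b), and the single inequality (4.5c) for the point $g$ supplied by Property 3. Run the first algorithm of Theorem 1 on $Y$. Answer each query with a violated inequality found by the test, reusing the same answer if a query is repeated. Stop as soon as a query passes the test. If a violated inequality reduces to $0\le-1$, declare $Y$ empty at once.

Every answer given is a correct separation answer for $Y$. Hence the run ends after a number of queries polynomial in $N$ and $\psi$. It has two possible outcomes.

**Case 1.** Some $\pi$ passes the test. This includes the case where the algorithm returns a point of $Y$. By Property 3, $\pi q\le\tau\pi v-1$ for all $v\in V\cup\{0\}$. Together with (4.5a), this shows that $q\notin\mathrm{cone}(X)+\tau K$. By (4.4) and Property 4, $q\notin C$.

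**Case 2.** The set $Y$ is declared empty. Let $G'$ consist of the points $g$ generated during the run, and define $Y'$ by (4.5) with $G'$ in place of $G$. All the answers given are also correct for $Y'$, which has the same bound $\psi$. The algorithm is deterministic and correct for every separation oracle, so $Y'$ is empty as well.

It follows that
$$q\in\mathrm{cone}(X)+\tau\,\mathrm{conv}(G'\cup\{0\}).\tag{4.6}$$
Otherwise some $\pi$ would have $\pi q$ strictly below its infimum over the polyhedron on the right. That infimum would be finite, which forces (4.5a), and a positive multiple of $\pi$ would belong to $Y'$.

Substitute $g=(1+\eta)u-\eta u'$ in (4.6), and add the points $u$ to $X$. The points $u'$ carry total negative weight at most $\eta\tau$, which equals $n\nu/(n+1)$ by (4.1).

**Property 5.** *Given $q$, $X$ and $\nu$ satisfying (4.4), we can in polynomial time either establish that $q\notin C$ or enlarge $X$ so that (4.4) holds with $n\nu/(n+1)$ in place of $\nu$. The number of added points is polynomial in $N$ and $\psi$.*

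### The Membership Algorithm

Scale $q$ by a positive integer so that it is integral, and reject it if $q\notin E$. Otherwise let $X\subseteq V$ be a basis of $E$ and write $q=\sum_{v\in X}\xi_vv$. Then (4.4) holds with $\nu_0=1+\sum|\xi_v|$.

Apply Property 5 until it rejects $q$ or $\nu<1/M$. This takes at most $1+(n+1)\ln(M\nu_0)$ applications, so the length of $\nu$ and the size of $X$ stay polynomial.

If $\nu<1/M$, then (4.4) and Property 2 give $aq\ge-\nu M>-1$ for each $a\in\mathcal A$. Since $aq$ is an integer, it is nonnegative. Thus $q\in C$.

**Theorem 2.** *Under Assumption A or B, we can find a basis of $E$ inside $V$ and decide whether a rational point $q$ belongs to $C$, in time polynomial in $n,\varphi,\log k$ and the encoding length of $q$.*

## 5. Solving the Inverse Problem under the $L_1$ and $L_\infty$ Norms

We first pass from membership to separation. Reductions of this kind are known once an interior point is available (Grötschel, Lovász and Schrijver [1988]). We include a direct argument for our cone.

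Let $v_1,\dots,v_m\in V$ be a basis of $E$. Put $b_i=\hat v_i$, $p=\sum_ib_i$ and $H=NM$. For $a\in\mathcal A$, the integer $ap$ lies between $1$ and $H$. Associate with $a$ the vector
$$\alpha=(ab_1,\dots,ab_m)/(ap).$$
Its entries lie in $[0,1]$ and have a common denominator at most $H$. For $\xi\in\mathbb Z^m$, define
$$f(\xi)=\min_\alpha\alpha\xi=\max\Big\{t:\sum_i\xi_ib_i-tp\in C\Big\}.\tag{5.1}$$
This is a fraction with denominator at most $H$ and magnitude at most $\|\xi\|_\infty$. We can compute it exactly in polynomial time by bisection on $t$, using Theorem 2, followed by continued fractions.

Suppose that $q\notin C$. If $q\notin E$, an equation of $E$ separates it from $C$. Otherwise, scale $q$ so that $q=\sum_i\xi_ib_i$ with $\xi$ integral. Then $f(\xi)<0$. Let $\alpha$ be the vector that minimizes $(\alpha\xi,\alpha_1,\dots,\alpha_m)$ lexicographically. To compute it, put $B=2H^2$ and
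$$\xi'=B^{m+1}\xi+(B^m,B^{m-1},\dots,B).$$
For any other vector $\alpha'$ and any $e\in\{0,e_1,\dots,e_m\}$,
$$(\alpha'-\alpha)(\xi'+e)=B^{m+1}(\alpha'-\alpha)\xi+\sum_{i=1}^mB^{m+1-i}(\alpha'_i-\alpha_i)+(\alpha'-\alpha)e.\tag{5.2}$$
The first nonzero term on the right has a multiplier $B^s$ with $s\ge1$, and it is at least $B^s/H^2=2B^{s-1}$. The later terms have total magnitude at most $B^{s-1}+\dots+B+1\le2B^{s-1}$. So (5.2) is nonnegative, and $\alpha$ attains the minimum in (5.1) at every point $\xi'+e$. Consequently
$$\alpha_i=f(\xi'+e_i)-f(\xi').$$

The linear function on $E$ that sends $b_i$ to $\alpha_i$ is nonnegative on $C$ and negative at $q$. We extend it to $\mathbb R^N$ by orthogonal projection onto $E$. Its encoding length is polynomial in $n$ and $\varphi$.

**Property 6.** *Under Assumption A or B, the cone $C$ has a polynomial-time separation oracle.*

By Property 2 and Theorem 1, we can now minimize $\bar dy$ over $C\cap[-1,1]^N$ for any rational $d$. If the minimum is zero, then $d\in D$ by (3.2). If it is negative, a minimizing vertex $y$ gives an inequality of (3.2) that $d$ violates. Thus $D$ has a polynomial-time separation oracle.

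The last step is that of Ahuja and Orlin. Under the $L_1$ norm, the inverse problem is:
$$\text{Minimize }\sum_jw_jz_j\tag{5.3a}$$
subject to
$$d\in D,\qquad -z_j\le d_j-c_j\le z_j\quad\text{for all }j.\tag{5.3b}$$
Under the $L_\infty$ norm, we minimize a scalar $z$ subject to $d\in D$ and $-z\le w_j(d_j-c_j)\le z$ for all $j$. Both programs are feasible, since $0\in D$, and both are bounded below by zero. Their inequalities have polynomial length, and we have separation oracles for them. Theorem 1 solves them exactly.

Under Assumption A we can also minimize $\bar dy$ over the points of $C$ with first coordinate $1$. These points form $\mathrm{conv}(V)$, so a minimizing vertex solves **P** exactly. This completes the proof of our main result.

**Theorem 3.** *Let $S\subset\mathbb Q^n$ be finite with encoding bound $\varphi$, and suppose that an $\varepsilon$-solver and a bound $k$ satisfying Assumption A or B are given. Then the inverse problem under the weighted $L_1$ and $L_\infty$ norms can be solved exactly by a deterministic polynomial-time algorithm. Under Assumption A, the same holds for **P** with any rational cost vector.*

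For any $S$, an exact solver satisfies Assumption A with $k=MR$. Theorem 3 therefore contains Theorem 6 of Ahuja and Orlin [1998]. We have not tried to reduce the degree of the running time.

## 6. Inverse Problems with a Solver for Small Integer Costs

Let $S\subset\mathbb Z^n$, and let $T$ and $U$ be known positive integers. Suppose that $\|x-x'\|_\infty\le U$ for all $x,x'\in S$. Call a polyhedron *$T$-describable* if it is the solution set of linear inequalities whose left-hand coefficients are integers of magnitude at most $T$. We make one of two assumptions.

**Assumption A′.** The polytope $\mathrm{conv}(S)$ is $T$-describable.

**Assumption B′.** The point $x^0$ is a vertex of $\mathrm{conv}(S)$, and $\mathrm{cone}(S-x^0)$ is $T$-describable.

Each relevant facet is defined by one of these inequalities. Its slacks are integers between $0$ and $nTU$, so we may take $k=nTU$. Define
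$$\varepsilon=\frac1{4nk},\qquad\omega=\frac1{n^2T},\qquad Q=2n^5T^2U^2\qquad\text{under A}',\tag{6.1a}$$
$$\varepsilon=\frac1{(4nk)^2},\qquad\omega=\frac1{n^4T^2U},\qquad Q=8n^9T^4U^4\qquad\text{under B}'.\tag{6.1b}$$
Since $4n\ge n+3$, these values of $\varepsilon$ meet Assumptions A and B, respectively. In both cases $nU/(2Q)=\varepsilon\omega$.

Suppose that we can solve **P** exactly for integer costs in $[-Q,Q]^n$. Given $d$ with $\|d\|_\infty\le1$, round $Qd$ to a nearest integer vector and find an optimal $x$ for the rounded costs. Each entry changes by at most $1/2$, so
$$dx-dx'\le nU/(2Q)=\varepsilon\omega\qquad\text{for all }x'\in S.\tag{6.2}$$

To turn this into (1.1), let $E_0$ be the span of $S-x^0$. We claim that
$$W(d)\ge\omega\qquad\text{for all }d\in E_0\text{ with }\|d\|_\infty=1.\tag{6.3}$$
Such a vector has $\|d\|_2^2\ge1$, and $|ad|\le nT$ for every row $a$ of the description.

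**Case 1.** Assumption A′ holds. Let $p$ be the average of a maximal affinely independent subset of $S$. Every facet inequality has slack at least $1/(n+1)$ at $p$. Hence both points $p\pm d/(n(n+1)T)$ belong to $\mathrm{conv}(S)$, and $W(d)\ge2/(n(n+1)T)\ge\omega$.

**Case 2.** Assumption B′ holds. Let $p$ be the sum of a basis of $E_0$ chosen from $S-x^0$. Every facet inequality of the cone has slack at least $1$ at $p$. Hence the points $y^\pm=p\pm d/(nT)$ belong to the cone, and $\|y^\pm\|_\infty\le2nU$.

Let $s$ be the sum of at most $n$ facet rows whose facets intersect in $\{0\}$. Then $sv\ge1$ for every nonzero $v\in S-x^0$, while $sy^\pm\le2n^3TU$. So $y^\pm$ are nonnegative combinations of such vectors with total weight at most $2n^3TU$. Since $0\in S-x^0$, the points $y^\pm/(2n^3TU)$ belong to $\mathrm{conv}(S-x^0)$. Their costs differ by at least $\omega$, which proves (6.3).

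Next we find $E_0$. Let $E'$ be the span of the differences $x-x^0$ found so far. Let $\Pi_1,\dots,\Pi_n$ be the rows of the orthogonal projector onto $(E')^\perp$. Their entries lie in $[-1,1]$, so we can apply (6.2) to all the vectors $\pm\Pi_j$.

If $E'\ne E_0$, choose $d\in E_0\cap(E')^\perp$ with $\|d\|_\infty=1$. Then $d=\sum_jd_j\Pi_j$. Since $W$ is a seminorm, (6.3) gives $W(\Pi_j)\ge\omega/n$ for some $j$. The two answers for $\pm\Pi_j$ differ in $\Pi_j$-value by at least $\omega/n-2\varepsilon\omega>0$, so one of them enlarges $E'$. After at most $n$ enlargements, we have $E_0$.

Finally, given any cost vector, project it orthogonally onto $E_0$. This changes its values on $S$ by a constant. If the projection is zero, return $x^0$. Otherwise scale it to have $L_\infty$ norm $1$ and apply (6.2). By (6.3), this procedure is an $\varepsilon$-solver, and Theorem 3 applies.

**Theorem 4.** *Let $S\subset\mathbb Z^n$ have coordinate ranges at most $U$ and satisfy Assumption A′ or B′, with $T$ and $U$ given. Suppose that we have an exact solver for integer costs of magnitude at most the number $Q$ in (6.1). Then the inverse problem under the weighted $L_1$ and $L_\infty$ norms can be solved exactly in time polynomial in $n$, $\log(TU)$ and the encoding lengths of $x^0,c,w$. Under Assumption A′, **P** can also be solved exactly in polynomial time for any rational cost vector.*

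When $T$ and $U$ are polynomial in $n$, so is $Q$, and a pseudo-polynomial algorithm answers every call in polynomial time.

## 7. Lower Bounds on the Accuracy of the Solver

Our examples use one observation. Let $S_1=S_0\cup\{u\}$, and suppose that
$$(1-\varepsilon)u+\varepsilon y\in\mathrm{conv}(S_0)\qquad\text{for some }y\in S_0.\tag{7.1}$$
Then $\min_{S_0}dx\le du+\varepsilon(dy-du)$ for every $d$. Hence an exact solver for $S_0$ is an $\varepsilon$-solver for both sets.

In each example, $x^0=0$, $c=e_n$, and all weights are $1$. All points of $S_0$ have $x_n\ge0$, whereas $u_n=-1$. Under either norm, $d=c$ is the unique inverse optimum for $S_0$ and is infeasible for $S_1$. An algorithm given the same solver and the same bounds $k$ and $\varphi$ must therefore fail on one of the two sets with probability at least $1/2$.

### A Bound on All Facets

Let $k\ge n\ge2$ and $\ell=nk-1$. Take
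$$S_0=\{0,\ell e_1,\dots,\ell e_n\},\qquad u=(k,\dots,k,-1).$$
With $\varepsilon=1/(nk)$ and $y=\ell e_n$, the point in (7.1) is $(\ell/n,\dots,\ell/n,0)$. This is the centroid of $0,\ell e_1,\dots,\ell e_{n-1}$. So (7.1) holds, and $\mathrm{conv}(S_1)$ is a bipyramid over the simplex on these $n$ points.

Put $t_0=\ell-\sum_jx_j$ and $t_i=x_i$ for $1\le i<n$. The $2n$ facets of the bipyramid are defined by
$$t_i\ge0\quad\text{and}\quad t_i+kx_n\ge0,\qquad 0\le i<n.$$
The first kind has positive slacks $k$ and $\ell$, with ratio less than $n\le k$. The second kind has positive slacks $\ell$ and $k\ell$, with ratio $k$. All slack ratios for $S_0$ equal $1$.

### A Bound on the Facets through $x^0$

Let $n=2$, and take
$$S_0=\{0,k^2e_1,k^2e_2\},\qquad u=(k,-1).$$
With $\varepsilon=1/(k^2+1)$ and $y=k^2e_2$, the point in (7.1) is $(k^3/(k^2+1),0)$, which belongs to $\mathrm{conv}(S_0)$. The origin is a vertex of $\mathrm{conv}(S_1)$, and the facets through it are defined by $x_1\ge0$ and $x_1+kx_2\ge0$. Their positive slacks are $\{k,k^2\}$ and $\{k^2,k^3\}$. Both have ratio $k$, and all slack ratios for $S_0$ again equal $1$.

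**Theorem 5.** *In each of the following settings, and under either norm, no algorithm that accesses $S$ only through an $\varepsilon$-solver solves every inverse problem with probability greater than $1/2$, whatever the number of calls:*

*(a) $k\ge n\ge2$, all facets have slack ratio at most $k$, and $\varepsilon=1/(nk)$;*

*(b) $n=2$, $x^0$ is a vertex, the facets through $x^0$ have slack ratio at most $k$, and $\varepsilon=1/(k^2+1)$.*

Some restriction on the facets is also needed in Theorem 4, even for 0-1 sets, unless $\mathcal P=\mathcal{NP}$. The knapsack problem has a pseudo-polynomial algorithm in its costs, yet its inverse is hard (Roland, Figueira and De Smet [2013]). To see the hardness directly, take positive integers $a_1,\dots,a_r,\beta$. Use capacity $2\beta$, item sizes $2a_1,\dots,2a_r,2\beta-1$, and costs equal to the negatives of the sizes. Let $x^0$ select only the last item. With unit weights, the inverse optimum is zero exactly when no subset of the $a_i$ sums to $\beta$.
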